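# THE RECOVERY THRESHOLD OF FOCUSS FOR BASIS SELECTION WITH $p<1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $p<1$, every basic solution of a generic overcomplete linear system is a local minimum of the $\ell_p$ diversity measure. When does descent actually end in the wrong one? We answer this question for the FOCUSS algorithm, using Gaussian dictionaries with $N$ rows and proportionally many columns, and coefficients drawn from a continuous density that is positive at zero. There is a sharp exponent $\alpha^*(p)$. With polynomially fewer than $N^{\alpha^*(p)}$ nonzero coefficients, FOCUSS converges from the minimum-norm solution to the maximally sparse one. With polynomially more, it drives a true coefficient to zero, and polynomially many randomly weighted restarts all do the same. The exponent depends only on $p$ and is determined by a scalar recursion. It lies strictly between $1/2$ and $1$, its distance from $1$ is of order $(1-p)^2$, and $\alpha^*(0)=1-\prod_{m\ge1}(1+2^{-m})^{-1}=0.5805\ldots$ Thus FOCUSS always goes beyond the coherence bound for Basis Pursuit, but never matches Basis Pursuit itself.

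## 1. INTRODUCTION

Many tasks in signal processing call for expressing a signal through a few elements of a large dictionary. In the absence of noise we observe

$$t=\Phi a, \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ has columns $\phi_i$, $M>N$, and $a$ has only $D_0$ nonzero entries. A standard way to look for $a$ is to minimize $d_p(w)=\sum_i|w_i|^p$ subject to $\Phi w=t$, with $p\in[0,1]$. The case $p=1$ is Basis Pursuit. The FOCUSS algorithm [1, 2] treats all $p$ through the iteration

$$w^n=\arg\min_{\Phi w=t}\sum_i \frac{w_i^2}{\gamma_i^n},\qquad \gamma_i^{n+1}\propto|w_i^n|^q,\qquad q\triangleq2-p, \tag{2}$$

in which entries of zero weight are held at zero. Constant initial weights make $w^0$ the minimum $\ell_2$-norm solution.

Wipf and Rao [3] asked what performance can be guaranteed on random dictionaries, and how $p$ should be chosen. For $p<1$ and continuously distributed coefficients, they showed that there are almost surely $\binom MN-\binom{M-D_0}{N-D_0}$ suboptimal local minima. They could offer assurance of avoiding them only when $D_0=1$. For $p=1$ they found the coherence bound of [4] very restrictive; it is of order $\sqrt{N/\log N}$ here [5]. Beyond that bound, they suggested $p<1$ with reinitialization.

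The global minimum is now well understood at small linear sparsity. If $D_0/N$ is below a constant depending on $M/N$, it equals $a$ with high probability, for $p=1$ [6] and hence for all smaller $p$ [7]. Much less is known about reaching it. The convergence theory of (2) concerns limit points and local rates [1, 2, 8]. Smoothing the weights helps markedly in experiments [9], and the smoothed iteration has global guarantees for $p=1$ and local ones for $p<1$ [10, 11]. Exact asymptotics are available for a fixed number of reweighting steps with a fresh matrix at each step [12], and for strongly convex–concave saddle updates with a single matrix [13]. These describe averages over coordinates. Exact recovery depends on the single worst coordinate, over infinitely many steps.

In this paper we determine, on the scale of powers of $N$, when (2) recovers $a$. To our knowledge, neither the success nor the failure half of the result was previously known.

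## 2. RECOVERY THRESHOLD WITH $p<1$

Fix $p\in[0,1)$ and let $N\to\infty$ with $M/N\to\beta\in(1,\infty)$. The following three objects are independent.

* The dictionary has iid $\mathcal N(0,1/N)$ entries.
* The vector $a$ has a fixed support $S$ of size $D_0=N^{\alpha+o(1)}$, with $\alpha\in[0,1]$ and $1\le D_0\le\sigma N$. Here $\sigma>0$ is a small constant depending only on $\beta$. The nonzero entries are iid from a bounded continuous density that is positive at $0$ and has finite moments, such as a Gaussian.
* The initial weights $\gamma_i^0$ are iid from a fixed distribution on finitely many positive numbers. A point mass gives the minimum-norm start. A *restart* draws these weights afresh.

Rescaling the weights does not change (2), so we may normalize them by

$$\tau_n^2\triangleq\frac1N\sum_i\frac{a_i^2}{(1+\gamma_i^n)^2},\qquad r_i^n\triangleq\frac{|w_i^n|}{\tau_n},\qquad \gamma_i^{n+1}=(r_i^n)^q. \tag{3}$$

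What limits recovery? The following picture motivates our definitions and is made rigorous in Sec. 3. As in the one-step formula of [12], $w_i^n$ resembles $\gamma_i^n/(1+\gamma_i^n)$ times the sum of $a_i$ and a noise of size $\tau_n$. Initially $\tau_0\approx N^{-b}$, where $b\triangleq(1-\alpha)/2$. A coefficient of size $N^{-A}$ with $A\ge b$ is hidden in this noise, and with probability about $N^{-R}$ it starts with $r_i^0\approx N^{-R}$. Each step then raises this handicap to the power $q$, while the falling noise level works in the coefficient's favor.

About $N^{\alpha-A-R}$ coefficients have the *type* $(A,R)$, so the types that occur form the set

$$\mathcal T\triangleq\{(A,R):A,R\ge0,\ A+R\le\alpha,\ R=0\text{ if }A<b\}.$$

Writing $\tau_n\approx N^{-L_n}$ and $r_i^n\approx N^{X_n(A,R)}$, we are led to define $L_0=b$, $X_0=(b-A)_+-R$, and

$$L_{n+1}=b+\min_{\mathcal T}\Big\{\frac{3A+R}2+q\,(X_n)_+\Big\},\qquad X_{n+1}=q\min(X_n,0)+(L_{n+1}-A)_+ . \tag{4}$$

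By induction, the second equation has the solution

$$X_n=\min\big\{(L_n-A)_+,\ q^n(c_n(A)-R)\big\},\qquad c_n(A)\triangleq\sum_{m=0}^nq^{-m}(L_m-A)_+ . \tag{5}$$

Let $\alpha^*(p)\triangleq\sup\{\alpha\in[0,1):L_n\to\infty\}$. This number involves neither $\beta$ nor the two distributions above. Our main results follow (all proofs are in the Appendix).

**Theorem 1** *(i) If $\alpha<\alpha^*(p)$, then $w^n\to a$ with probability tending to one as $N\to\infty$.*

*(ii) If $\alpha>\alpha^*(p)$, then with probability tending to one, $w_i^n\to0$ for some $i\in S$. For any fixed $C$, with probability tending to one this happens in every one of $N^C$ restarts.*

**Theorem 2** *For every $p\in[0,1)$ we have $\alpha^*(p)>1/2$ and*

$$\tfrac15(1-p)^2\le1-\alpha^*(p)\le500(1-p)^2 .$$

*Moreover,*

$$\alpha^*(0)=1-\prod_{m\ge1}(1+2^{-m})^{-1}=0.5805\ldots$$

For small $\sigma$, the vector $a$ is the global minimizer of $d_p$ throughout the range of Theorem 1 [6, 7]. The failure in (ii) is therefore entirely a failure to reach that minimum. We will need three properties of the recursion.

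**Lemma 1** *If $\alpha<1$, then $L_n$ is strictly increasing, while if $\alpha=1$ it is identically zero. If $\alpha<\alpha^*$, then $L_n\to\infty$. If $\alpha>\alpha^*$, there is a type with $A>b$, $R>c_\infty(A)$ and $A+R<\alpha$.*

## 3. ANALYSIS OF THE ITERATES

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-C})$ for every $C$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\epsilon>0$ we have $|X|\le N^\epsilon Y$ w.o.p., uniformly over coordinate indices. We write $X\asymp Y$ if also $Y\prec X$. The index $n$ is fixed as $N\to\infty$, and constants may depend on it.

From now on we condition on $a$. By the Markov and Chernoff inequalities, we may assume the following after discarding an event of vanishing probability:

* $\max_i|a_i|\le N^{o(1)}$.
* For $0\le A\le2$, at most $N^{\alpha-A+o(1)}$ indices in $S$ have $|a_i|\le N^{-A}$.
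* For $A=0$ and each fixed $A\in(0,\alpha)$, at least $N^{\alpha-A-o(1)}$ indices have $|a_i|=N^{-A+o(1)}$.

In particular, $\min_S|a_i|\ge N^{-2}$ and $\tau_0\asymp N^{-b}$.

### 3.1. The First Iterations

With $\Gamma_n=\operatorname{diag}(\gamma^n)$, put

$$u^n=(\Phi\Gamma_n\Phi^T)^{-1}t,\qquad z^n=\Phi^Tu^n,\qquad h^n=w^n-a .$$

Then $w^n=\Gamma_nz^n$ and $\Phi h^n=0$. Let $\mathcal F_n$ be generated by $\gamma^0$ and $(u^m,z^m)_{m<n}$. It determines $\gamma^n$, $\tau_n$, and the subspaces $U=\operatorname{span}(u^m)_{m<n}$ and $H=\operatorname{span}(h^m)_{m<n}$. It also determines $P_U\Phi$, where $P_U$ denotes orthogonal projection.

How random is $\Phi$ once the algorithm has used it $n$ times? Given $\mathcal F_n$, let $\mathrm Q$ be the law of $P_U\Phi+P_U^\perp GP_H^\perp$, where $G$ is a fresh copy of the dictionary. This is the law familiar from Gaussian conditioning [15]. For least-squares steps it needs a correction, as it does for the iterated linear programs of [14], where the true law is also compared with $\mathrm Q$ through a density.

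**Lemma 2** *Suppose that $\dim U=\dim H=n$ and that each of $\gamma^0,\dots,\gamma^{n-1}$ has at least $N$ nonzero entries. Then the law of $\Phi$ given $\mathcal F_n$ has density $\mathcal D/\mathrm E_{\mathrm Q}\mathcal D$ with respect to $\mathrm Q$, where $\mathcal D=\prod_{m<n}\det(\Phi\Gamma_m\Phi^T)$. Moreover, $\mathrm E_{\mathrm Q}\mathcal D^2\le N^{O(1)}(\mathrm E_{\mathrm Q}\mathcal D)^2$.*

By Cauchy–Schwarz, whatever holds w.o.p. under $\mathrm Q$, uniformly in the history, also holds w.o.p. under the true law. To rule out unusually small values we use the rotation argument that Kane applied to polynomial threshold functions [16].

**Lemma 3** *Let $g,g'$ be independent $\mathcal N(0,I/N)$ vectors in a Euclidean space, and let $f$ be differentiable almost everywhere. Suppose that almost surely the circle splits into at most $D$ arcs, in the interior of each of which $\theta\mapsto f(g\cos\theta+g'\sin\theta)$ is monotone. Then for $\epsilon,\kappa>0$,*

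$$\mathrm P\big(|f(g)|\le\epsilon,\ \|\nabla f(g)\|\ge\kappa\big)\le D\sqrt N\,\epsilon/\kappa .$$

These tools give control of individual coordinates. Let $\underline\tau_n=\min_{m\le n}\tau_m$, with $\underline\tau_{-1}=\infty$.

**Lemma 4** *The following hold for every fixed $n$.*

*(a) $\|u^n\|\asymp\|h^n\|\asymp\|P_U^\perp u^n\|\asymp\|P_H^\perp h^n\|\asymp\sqrt N\tau_n$.*

*(b) There are positive random numbers $s_i\asymp1$ such that*

$$(1+s_i\gamma_i^n)z_i^n=s_ia_i+O_\prec\big(\tau_n+|a_i|\tau_n/\underline\tau_{n-1}\big).$$

*(c) Fix $R\ge0$ and $0\le\eta<1/6$. On the event $|a_i|\le N^\eta\underline\tau_n$,*

$$\mathrm P\big(|z_i^n|\le N^{-R}\tau_n\mid\mathcal F_n\big)\prec N^{2\eta-R}.$$

*(d) For fixed $\eta>0$ and any $\mathcal F_n$-measurable $T\subset S^c$,*

$$\#\{j\in T:|z_j^n|\le N^{-\eta}\tau_n\}\prec N^{-\eta}|T|+N^{1/2+\eta}.$$

*(e) Fix $R,\delta,\eta>0$. Let $T$ be a deterministic subset of $S$ or of $S^c$, with $|T|\ge N^{R+\delta}$ and $|a_i|\le N^{-b-\delta}$ on $T$. Then w.o.p. at least $|T|N^{-R-\eta}$ indices in $T$ have $N^{-R-\eta}\le r_i^0\le N^{-R+\eta}$.*

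We can now connect the algorithm with the recursion.

**Lemma 5** *For every fixed $n$:*

*(a) $\tau_n\succ N^{-L_n}$. If $A>b$, $R>0$ and $A+R<\alpha$, then $\min_{i\in S}r_i^n\prec N^{X_n(A,R)}$.*

*(b) If $\alpha<1$, then $\log_N\tau_n\to-L_n$ in probability.*

### 3.2. All Later Iterations

Below the threshold, Lemma 5 brings $w^n$ within any fixed negative power of $N$ of $a$ in a bounded number of steps. Local convergence then finishes the job. Above the threshold, it makes some true coefficient extremely small. Could that coefficient come back later?

The concern is real, because a nearly singular basis can amplify a tiny entry, and there are exponentially many bases. We show that FOCUSS is unlikely to select a bad one. Its first $m$ steps are closely approximated by a rational function of $\Phi$ of degree $N^{O(m)}$. By Lemma 3, a basis selected by such a function amplifies by only $N^{O(m)}$, which cannot compete with repeatedly taking $q$th powers.

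**Lemma 6** *Let $\nu=300/(q-1)$ and fix $n\ge2/(q-1)$. Outside an event of probability $O(N^{-n})$, every $i\in S$ with $|w_i^n|\le N^{-\nu n}$ satisfies $|w_i^m|\le N^{-\nu m}$ for all $m\ge n$.*

## 4. CONCLUSIONS

We have located the point at which the local minima counted in [3] begin to defeat FOCUSS. For every fixed $p<1$, the algorithm succeeds well beyond the coherence bound, which supports part of the recommendation made there. It nevertheless fails at sublinear sparsity levels that Basis Pursuit handles, and randomly weighted restarts leave the exponent unchanged. Since the loss in the exponent is of order $(1-p)^2$, large problems favor $p$ close to one. Our results do not cover the critical case $\alpha=\alpha^*$, densities that vanish at zero, or restarts that use the outcome of earlier runs.

## 5. APPENDIX

**Proof of Lemma 1:** If $\alpha=1$, the type $(0,0)$ gives $L_n\equiv0$. Then $c_\infty=0$ and the last claim is immediate.

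If $\alpha<1$, divide $A,R,L_n,X_n$ by $b$. This replaces $b$ by $1$ and $\alpha$ by $K=2\alpha/(1-\alpha)$. We use these units here and in the next proof, with $K^*$ corresponding to $\alpha^*$.

The minimum defining $L_1$ is positive, so $L_1>L_0$. Suppose $L_n>L_{n-1}$, and let $(A,R)$ attain the minimum defining $L_{n+1}$. There are three cases.

* If $X_n>0$, then $(X_{n-1})_+<X_n$, so the same type shows $L_n<L_{n+1}$.
* If $A\ge L_n$, then $L_{n+1}\ge1+3L_n/2$.
* Otherwise $X_{n-1}<0$, so $R>0$. Decreasing $R$ slightly shows $L_n<L_{n+1}$.

The set $\mathcal T$ grows with $K$, and $X_n$ is nondecreasing in $L_0,\dots,L_n$. Hence each $L_n$ is nonincreasing in $K$, which proves the second claim.

Put $V_n=\min_{A\ge1}(A+c_n(A))$. We claim that

$$V_n>K\text{ for some }n\quad\Longrightarrow\quad L_m\to\infty. \tag{6}$$

Indeed, $c_n(A)-R$ is then positive on the compact set $\mathcal T$, and so is at least some $\delta>0$. By (4) and (5), $L_{m+1}\ge1+\min(L_m,q^m\delta)$ for $m\ge n$, which gives (6).

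Now let $K^*<K'<K$. At $K'$, the nested compact sets $\{A\ge1:A+c_n(A)\le K'\}$ are nonempty by (6), so they share a point $A$. At $K$ the sum $c_\infty(A)$ is no larger, so $A+c_\infty(A)<K$. Increase $A$ slightly and take $R$ slightly above $c_\infty(A)$. ■

**Proof of Theorem 2:** Let $\epsilon=q-1=1-p$, and note that $1-\alpha^*=2/(K^*+2)$.

*Upper bounds on $K^*$.* The type $(0,0)$ gives $L_{n+1}\le1+qL_n$, so $L_n\le(q^{n+1}-1)/\epsilon$. Fix $l\ge0$ and take $A=(q^{l+1}-1)/\epsilon$, so that $c_l(A)=0$. Let $y_n=2+A+c_n(A)$.

As long as $y_n\le K+2$, the type $(A,c_n(A))$ is available and gives $L_{n+1}-A\le y_n/2$. Then $y_{n+1}\le y_n(1+q^{-n-1}/2)$. Consequently $L_n$ is bounded whenever $K+2$ is at least the right side of

$$K^*+2\le(A+2)\prod_{m>l}(1+q^{-m}/2), \tag{7}$$

which proves (7). The least $l$ with $q^l\ge1/\epsilon$ gives $K^*+2\le(4\epsilon^{-2}+2)e^{1/2}\le10\epsilon^{-2}$. For $q=2$, the choice $l=0$ gives $K^*+2\le3\prod_{m\ge2}(1+2^{-m})$.

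*Lower bounds on $K^*$.* Put $W_n=\min_{A\ge1}(3A+c_n(A))$, which is at most $3L_n$. If $X_n=(L_n-A)_+$, the expression minimized in (4) is at least $\min(q,3/2)L_n$. Otherwise $R>0$, so $A\ge1$, and the expression is at least $(3A+c_n(A))/2$. Thus, for every $K$,

$$L_{n+1}\ge1+\min(qL_n,W_n/2). \tag{8}$$

By (6), any lower bound on $\lim V_n$ that holds for all $K$ is a lower bound on $K^*$. Also, $\lim V_n\ge L_l$ whenever $\sum_{m\ge l}q^{-m}\ge1$, since $L_m\ge L_l$ for $m\ge l$. Taking $l=1$ gives $K^*\ge1+\min(q,3/2)>2$, that is, $\alpha^*>1/2$.

For $q=2$, the slopes of $c_n$ on $[1,\infty)$ exceed $-1$. Hence $W_n=V_n+2=3+c_n(1)$, and (8) gives $W_{n+1}\ge W_n(1+2^{-n-2})$. This matches (7), so $K^*+2=2\prod_{m\ge1}(1+2^{-m})$.

It remains to show $1-\alpha^*\le500\epsilon^2$. Since $\alpha^*>1/2$, we may assume $\epsilon<1/26$. Let $l$ be least with $q^l>1/(13\epsilon)$, and put $\ell_n=1+(q^n-1)/(9\epsilon)$. We show by induction that $L_n\ge\ell_n$ for $n\le l$. Suppose this holds up to $n<l$, and let $y=q^n$. For $A\ge1$,

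$$c_n(A)\ge\frac9{y^2}\sum_{m=1}^n(\ell_m-\ell_{m-1})(\ell_m-A)_+\ge\frac9{2y^2}(\ell_n-A)_+^2 .$$

Therefore $W_n\ge3\ell_n-y^2/2$. Since $1/\epsilon\ge13y$,

$$1+W_n/2-\ell_{n+1}\ge\tfrac32+\tfrac{13}{18}y(y-1)-\tfrac{13}{36}y^2>0 .$$

Also $1+q\ell_n\ge\ell_{n+1}$, so (8) completes the induction. As $\sum_{m\ge l}q^{-m}\ge13$, we obtain $K^*\ge\ell_l\ge1/(234\epsilon^2)$. ■

**Proof of Lemma 2:** Fix $\gamma^0$. Perturb the iteration by taking $u^m=(\Phi\Gamma_m\Phi^T)^{-1}(t+\varepsilon\xi^m)$, with independent standard Gaussian vectors $\xi^m$. Then $\Phi h^m=\varepsilon\xi^m$, and $(\Phi,u^0,\dots,u^{n-1})$ has joint density

$$\varphi(\Phi)\,\mathcal D\prod_{m<n}\varphi_\varepsilon(\Phi h^m),$$

where $\varphi$ and $\varphi_\varepsilon$ are the densities of $\Phi$ and $\varepsilon\xi^m$. For fixed $u^0,\dots,u^{n-1}$, all the $\Gamma_m$ and $h^m$ are functions of $P_U\Phi$. So, given these $u^m$, $P_U\Phi$ and $P_U^\perp\Phi P_H$, the remaining block $P_U^\perp\Phi P_H^\perp$ is Gaussian tilted by $\mathcal D$.

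Let $\varepsilon\to0$. On the event in the lemma, the conditioning data converge almost surely to their unperturbed values, with $P_U^\perp\Phi P_H\to0$. The tilted law is weakly continuous in the data there. Its normalizing constant is positive because $\mathcal D$ is a nonnegative polynomial that is positive at the true $\Phi$. The conditional identity thus passes to the limit when tested against bounded continuous functions supported in this open set of data.

For the moment bound, use Cauchy–Binet to write $\det(\Phi\Gamma_m\Phi^T)$ as a nonnegative combination of the squared $N\times N$ minors of $\Phi$. Under $\mathrm Q$, in a basis adapted to $U$, each minor has $n$ fixed rows and $N-n$ iid centered Gaussian rows. Its square is therefore distributed as a constant times $Y=\prod_{j\le N-n}\chi_j^2/j$, with independent factors.

Hence $Y_m=\det(\Phi\Gamma_m\Phi^T)/\mathrm E_{\mathrm Q}\det(\Phi\Gamma_m\Phi^T)$ is a convex combination of copies of $Y$. The Hölder and Jensen inequalities give

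$$\mathrm E_{\mathrm Q}\prod_mY_m^2\le\mathrm EY^{2n}\le N^{O(1)},\qquad \mathrm E_{\mathrm Q}\prod_mY_m\ge\exp(n\,\mathrm E\log Y)\ge N^{-O(1)}.\quad■$$

**Proof of Lemma 3:** Let $g_\theta=g\cos\theta+g'\sin\theta$. By monotonicity on each arc,

$$\int_0^{2\pi}\Big|\frac{d}{d\theta}f(g_\theta)\Big|\,\mathbf 1\{|f(g_\theta)|\le\epsilon\}\,d\theta\le2D\epsilon .$$

For each $\theta$, the pair $(g_\theta,dg_\theta/d\theta)$ has the law of $(g,g')$. The left side therefore has expectation $2\pi\sqrt{2/(\pi N)}\,\mathrm E[\|\nabla f\|\mathbf 1\{|f|\le\epsilon\}]$. Apply Markov's inequality. ■

**Proof of Lemma 4:** We use Gaussian concentration for Lipschitz functions, together with the following fact [17]. For $k\ge l$, the singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt l+s$ of $\sqrt k$, except with probability $2e^{-s^2/2}$.

Call an $N\times M$ matrix $\Psi$ *$c$-regular* if $\|\Psi\|\le1/c$ and, for every set $J$ of at most $3\sigma N$ columns, both $\Psi_J$ and $\Psi_{J^c}^T$ have least singular value at least $c$. For small $\sigma$ and $c$, a union bound shows that $\Phi$ is $2c$-regular w.o.p.

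We prove (a)–(d) by induction on $n$. Part (e) is deduced in Step 7 from the case $n=0$, and is used only when $n\ge1$. We drop the index $n$ from $\Gamma,\gamma,u,z,h$, and write $u_\perp=P_U^\perp u$ and $h_\perp=P_H^\perp h$.

*Step 1: Consequences of earlier steps.* Part (b) at time $m$ gives

$$|z_i^m|+|h_i^m|\prec\tau_m(1+|a_i|/\underline\tau_m),\qquad r_i^m\prec\min(1,\gamma_i^m)(1+|a_i|/\underline\tau_m). \tag{9}$$

By (a), the vectors $u^m/(\sqrt N\tau_m)$, $m<n$, have norms $\prec1$ and Gram determinant $\succ1$. Their Gram matrix thus has least eigenvalue $\succ1$, and the same holds for the $h^m$. With $e_i$ the $i$th coordinate vector, (9) now yields

$$\mu_i\triangleq\|P_U\phi_i\|+\|P_He_i\|\prec N^{-1/2}(1+|a_i|/\underline\tau_{n-1}). \tag{10}$$

For $j\notin S$, (9) gives $\gamma_j\prec1$. Since $r_j^m=\gamma_j^m|z_j^m|/\tau_m$, part (d) shows that for any small $\eta$, w.o.p. all but $o(N)$ of these weights exceed $N^{-O(\eta)}$. Let $J$ consist of $S$ and the $\lfloor\sigma N\rfloor$ indices of least weight in $S^c$. Then $J$ is $\mathcal F_n$-measurable and $\gamma_j\asymp1$ off $J$. In particular, the hypotheses of Lemma 2 hold w.o.p. throughout the induction.

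*Step 2: Norms.* For $c$-regular $\Psi$, let $\Sigma_\Psi=\Psi\Gamma\Psi^T$. Uniformly in such $\Psi$,

$$\|\Sigma_\Psi^{-1}\|\prec1,\qquad\|\Sigma_\Psi^{-1}\Psi\Gamma\|\prec1. \tag{11}$$

The first bound uses only the columns off $J$. For the second, $\Sigma_\Psi^{-1}\Psi\Gamma y$ minimizes $\|\Gamma^{1/2}(\Psi^Tv-y)\|$ over $v$. Some $v$ of norm at most $\|y\|/c$ satisfies $\Psi_J^Tv=y_J$, so the minimum is $\prec\|y\|$. Restricting the residual to $J^c$ then bounds the minimizer.

Keeping $\Gamma$ fixed, define $u_\Psi=\Sigma_\Psi^{-1}\Psi a$, $z_\Psi=\Psi^Tu_\Psi$ and $h_\Psi=\Gamma z_\Psi-a$. Let $x=(I+\Gamma)^{-1}a$, so that $\|x\|=\sqrt N\tau_n$. By (11), $\|u_\Psi\|\prec\|x\|$. By regularity, both $z_\Psi$ and $h_\Psi\in\ker\Psi$ carry a fixed fraction of their norm off $J$, where $h_\Psi=\Gamma z_\Psi$. So $\|u_\Psi\|\asymp\|z_\Psi\|\asymp\|h_\Psi\|$.

Finally, $\Gamma(z-x)=h+x$ and $z\perp h$ give

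$$0\le\langle z-x,h+x\rangle=\langle z-h,x\rangle-\|x\|^2 .$$

Thus $\|u\|\asymp\|h\|\asymp\sqrt N\tau_n$. For later use, expanding $\Psi h_{\Psi'}=(\Psi-\Psi')h_{\Psi'}$ gives the identity

$$u_{\Psi'}-u_\Psi=\Sigma_\Psi^{-1}(\Psi-\Psi')h_{\Psi'}+\Sigma_\Psi^{-1}\Psi\Gamma(\Psi-\Psi')^Tu_{\Psi'}. \tag{12}$$

*Step 3: Part (a).* We may assume $n\ge1$. We first show $\|u_\perp\|\asymp\|h_\perp\|$. Consider the $\mathcal F_n$-measurable subspaces

$$E_1=P_H^\perp(\Gamma\Phi^TU+\mathbb R^J),\qquad E_2=\Phi^TU+H+\mathbb R^J+\Gamma_{J^c}^{-1}H,$$

where $\Gamma_{J^c}^{-1}$ acts as zero on $J$. Their dimensions are at most $2\sigma N+3n$.

Under $\mathrm Q$, the maps $P_U^\perp\Phi:E_1\to U^\perp$ and $P_{E_2}^\perp\Phi^T:U^\perp\to E_2^\perp$ are Gaussian matrices. By the singular value bound and Lemma 2, both are bounded below by a constant w.o.p. Now $\operatorname{dist}(h_\perp,E_1)\prec\|u_\perp\|$ and $\Phi h_\perp=0$, so $\|h_\perp\|\prec\|u_\perp\|$. Conversely, $z=\Gamma^{-1}h$ off $J$, so

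$$\|u_\perp\|\prec\|P_{E_2}^\perp\Phi^Tu_\perp\|=\|P_{E_2}^\perp z\|\prec\|h_\perp\| .$$

Next we show that these norms are large. Fix a small $\theta>0$ and a much smaller $\eta>0$. By (e), (d) and (9), for each $l=1,\dots,n^2$ there is w.o.p. a set $T_l\subset S^c$ of at least $N^{1-l\theta-2\eta}$ indices on which

$$r_j^m=N^{-l\theta q^m+O(\eta)}\qquad(m<n).$$

Write $P_Hh=\sum_{m<n}\zeta_mh^m/\tau_m$ and $\zeta=\max_m|\zeta_m|$. Any two of the nonzero numbers $|\zeta_m|N^{-l\theta q^m}$ are within a factor $N^{\theta(q-1)/3}$ of each other for at most one $l$. Choose $l$ for which no pair is that close. On $T_l$ one term then dominates the sum, so

$$|(P_Hh)_j|\ge\zeta N^{-l\theta q^{n-1}-O(\eta)}.$$

On the other hand, (10) gives $|h_j|=\gamma_j|z_j|\le N^{-l\theta q^n+O(\eta)}(\tau_n+|\phi_j^Tu_\perp|)$. Taking root mean squares of $P_Hh=h-h_\perp$ over $T_l$, we find

$$\zeta\le N^{-\theta(q-1)/2}\tau_n+N^{O(\theta)-1/2}\|h_\perp\| .$$

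Since $\sqrt N\tau_n\prec\|h\|\prec\sqrt N\zeta+\|h_\perp\|$, it follows that $\|h_\perp\|\ge N^{1/2-O(\theta)}\tau_n$ w.o.p. As $\theta$ is arbitrary, (a) holds.

*Step 4: Part (b).* Let $\omega=\|P_H^\perp e_i\|$, which is positive because $\phi_i\ne0$. Put $v=P_H^\perp e_i/\omega$ and $g=P_U^\perp\Phi v$. Then

$$z_i=\omega\langle g,u\rangle+O(\mu_i\|u\|),\qquad h_i=\omega\langle v,h\rangle+O(\mu_i\|h\|). \tag{13}$$

Under $\mathrm Q$, the vector $g$ is $\mathcal N(0,P_U^\perp/N)$ and is independent of $\Phi-gv^T$. Enlarge the probability space, keeping the density of Lemma 2, so that under $\mathrm Q$ we have $g=g_1+\dots+g_k$ with iid Gaussian summands. Take the constant $k$ so large that $\|g_l\|\le c$ w.o.p.

Then $\Psi=\Phi-g_lv^T$ is $c$-regular w.o.p., and it is independent of $g_l$ under $\mathrm Q$. By (12),

$$u=u_\Psi-\langle v,h\rangle\Sigma_\Psi^{-1}g_l-\langle g_l,u\rangle\Sigma_\Psi^{-1}\Psi\Gamma v .$$

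Take the inner product with $g_l$. For any $y$ determined by $\Psi$ and $\mathcal F_n$, Gaussian tails and Lemma 2 give $\langle g_l,y\rangle\prec\|y\|/\sqrt N$. Therefore

$$\langle g_l,u\rangle+(g_l^T\Sigma_\Psi^{-1}g_l)\langle v,h\rangle=O_\prec(\tau_n).$$

The coefficient $g_l^T\Sigma_\Psi^{-1}g_l$ is $\prec1$ by (11). For a lower bound, the quadratic form $\Sigma_\Psi$ is $\prec1$ on unit vectors of $E=U^\perp\cap\ker\Psi_J^T$, and $\dim E\ge N/2$. By Cauchy–Schwarz, the coefficient is $\succ\|P_Eg_l\|^2\succ1$.

Let $s_i$ be the sum of the $k$ coefficients. Summing over $l$ and using (13) gives $z_i+s_ih_i=O_\prec(\tau_n+\sqrt N\mu_i\tau_n)$. Substituting $h_i=\gamma_iz_i-a_i$ and (10) proves (b).

*Step 5: Part (c).* Condition on $\mathcal F_n$ and $\Phi-gv^T$. Every minor of $\Phi$ is affine in $g$. By Cauchy–Binet, $\mathcal D$ has degree at most $2n$ in $g$, and

$$1+z_i=\frac{\det(\Phi(\Gamma+ae_i^T)\Phi^T)}{\det(\Phi\Gamma\Phi^T)}$$

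is a ratio of quadratics. So Lemma 3 applies to $z_i$ with $D=O(1)$. By (12), the gradient with respect to $g\in U^\perp$ is

$$\nabla z_i=\chi u_\perp-\langle v,h\rangle P_U^\perp\Sigma_\Phi^{-1}\phi_i,\qquad\chi=v_i-\phi_i^T\Sigma_\Phi^{-1}\Phi\Gamma v .$$

On the event in (c), equations (9), (10) and (13) give $\gamma_i\prec N^{2\eta}$, $\|v-e_i\|\prec N^{\eta-1/2}$ and $\langle v,h\rangle\prec N^\eta\tau_n$. Let $\Sigma_-=\Sigma_\Phi-\gamma_i\phi_i\phi_i^T$, whose inverse has norm $\prec1$ by regularity. The Sherman–Morrison formula gives

$$\chi=(1+\gamma_i\phi_i^T\Sigma_-^{-1}\phi_i)^{-1}+O_\prec(N^{\eta-1/2})\succ N^{-2\eta}.$$

By (a), $\|\nabla z_i\|\succ N^{1/2-2\eta}\tau_n$.

By Lemma 3, the event $\{|z_i|\le N^{-R}\tau_n,\ \|\nabla z_i\|\ge N^{1/2-2\eta-\epsilon}\tau_n\}$ has conditional $\mathrm Q$-probability $O(N^{2\eta+\epsilon-R})$. Under the true law, the conditional density of $g$ relative to the Gaussian is a polynomial of degree at most $2n$. For such polynomials, the Gaussian $L^r$ norm is at most a constant, depending only on $n$ and $r$, times the $L^1$ norm [18]. By Hölder's inequality, the true probability is at most a constant times the $\mathrm Q$-probability raised to the power $1-1/r$. Taking $r$ large and $\epsilon$ small proves (c).

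*Step 6: Part (d).* Let

$$F(\Psi)=\sum_{j\in T}\min\big\{1,\ (2-N^\eta|(z_\Psi)_j|/\tau_n)_+\big\}.$$

Then $F(\Phi)$ bounds the count in (d). By (11) and (12), $F$ has Lipschitz constant $\prec N^{1+\eta}$ on the $c$-regular matrices. Extend it from this set to all matrices, with the same constant and with values in $[0,M]$.

Gaussian concentration and Lemma 2 give $F(\Phi)-\mathrm E_{\mathrm Q}F\prec N^{1/2+\eta}$. Since $F\le M$, the same bound holds with $\mathrm E[F(\Phi)\mid\mathcal F_n]$ in place of $\mathrm E_{\mathrm Q}F$. That conditional mean is $\prec N^{-\eta}|T|+1$ by (c).

*Step 7: Part (e).* Let $I$ be the set where $\gamma^0$ takes one fixed value of positive probability. W.o.p. it contains a fixed fraction of $T$ and of $S^c$. If $T\subset S$, then $\alpha>0$, and likewise $\|a_I\|\asymp\sqrt N\tau_0$.

Given $\gamma^0$, the law of $z_I^0$ is invariant under orthogonal maps of $\mathbb R^I$ that fix $a_I$. This follows by applying such a map to the columns of $\Phi_I$. On an enlarged space we can therefore write $z_I^0=\rho(\xi+\kappa a_I)$, with $\xi$ standard Gaussian and $\rho,\kappa$ random scalars.

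By (b) and (d) on $S^c$, we have $\rho\asymp\tau_0$. If $T\subset S$, then (a) gives $\kappa\prec N^b$. If $T\subset S^c$, then $\kappa$ plays no role.

For each deterministic $|\kappa|\le N^{b+\delta}$ we have $|\kappa a_i|\le1$ on $T$. By Chernoff's bound, w.o.p. at least a constant times $|T|N^{-R}$ indices of $T\cap I$ have $|\xi_i+\kappa a_i|\in[N^{-R},2N^{-R}]$. A union bound over a grid of spacing $N^{-2}$ handles the random $\kappa$, since $R<1$. ■

**Proof of Lemma 5:** (a) Consider the types $(0,0)$, $(A,0)$ with $A<\alpha$, and $(A,R)$ with $A>b$, $R>0$, $A+R<\alpha$. These are dense in $\mathcal T$. For each of them, there are $\succ N^{\alpha-A-R}$ indices with $|a_i|=N^{-A+o(1)}$ and $r_i^0\prec N^{X_0}$. This follows from (9) if $R=0$, and from Lemma 4(e) otherwise.

Suppose that $\tau_m\succ N^{-L_m}$ for $m\le n$, and that these indices have $r_i^n\prec N^{X_n}$. Their contribution to (3) gives

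$$\tau_{n+1}^2\succ N^{-2b-3A-R-2q(X_n)_+}.$$

Optimizing over the dense set of types yields $\tau_{n+1}\succ N^{-L_{n+1}}$. Since $L_n$ is nondecreasing, the same bound holds for $\underline\tau_{n+1}$. Then (9) gives $r_i^{n+1}\prec N^{X_{n+1}}$, closing the induction.

(b) The claim holds at time $0$. Suppose it holds up to time $n$, and fix a small $\eta>0$. For $i\in S$ let $A_i=(-\log_N|a_i|)_+$. Call $i$ *hidden at time $m$* if $A_i\ge L_m-\eta$; such times form an initial segment. Put $\rho_i^m=(\log_N(\tau_m/|z_i^m|))_+$ at hidden times and $\rho_i^m=0$ at other times. Let $R_i=\sum_{m\le n}\rho_i^m$.

At a hidden time, part (a) gives $|a_i|\le N^{2\eta}\underline\tau_m$ w.o.p. Lemma 4(c) then gives $\mathrm P(\rho_i^m\ge R\mid\mathcal F_m)\prec N^{4\eta-R}$. Conditioning successively, and rounding each $\rho_i^m$ down to a finite grid of spacing $\eta$, we get

$$\mathrm P(R_i\ge R)\le N^{-R+O(\eta)}\qquad(0\le R\le2).$$

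By Markov's inequality, with probability tending to one,

$$\#\{i\in S:A_i\ge A,\ R_i\ge R\}\le N^{\alpha-A-R+O(\eta)} \tag{14}$$

at all points of an $\eta$-grid in $[0,2]^2$. In particular $A_i+R_i\le\alpha+O(\eta)$. Since $R_i>0$ requires $A_i\ge b-\eta$, every $(A_i,R_i)$ lies within $O(\eta)$ of $\mathcal T$.

Let $Y_m=\log_Nr_i^m$ and $Y_{-1}=0$. With probability tending to one, for all $i\in S$ and $m\le n$,

$$Y_m\ge q\min(Y_{m-1},0)+(L_m-A_i)_+-\rho_i^m-2\eta .$$

At hidden times this follows from the definition of $\rho_i^m$. At other times it follows from Lemma 4(b). There the error term is polynomially smaller than $|a_i|$, by the induction hypothesis and the strict increase of $L_m$. Unrolling the inequality gives

$$Y_n\ge\min_{0\le l\le n}\sum_{m=l}^nq^{n-m}\big[(L_m-A_i)_+-\rho_i^m\big]-O(\eta).$$

If $i$ is not hidden at $l$, the sum is at least $(L_n-A_i)_+$. If it is hidden at $l$, the terms of $c_n(A_i)$ with $m<l$ are $O(\eta)$, so the sum is at least $q^n(c_n(A_i)-R_i)-O(\eta)$. By (5), $Y_n\ge X_n(A_i,R_i)-O(\eta)$.

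Now sum (3) over the grid cells, using (14) and the Lipschitz continuity of $X_n$. This gives $\tau_{n+1}\le N^{-L_{n+1}+O(\eta)}$. Since $\eta$ is arbitrary, (a) completes the induction. ■

**Proof of Lemma 6:** *Distances.* For a set $T$ of $N-1$ indices, let $\delta(T,y)$ be the distance from $y$ to the span of $\Phi_T$. Suppose that $y=\phi_j$ with $j\notin T$, or that $y=t$ and $S\not\subset T$. Then $\delta(T,y)$ is the modulus of a centered Gaussian of variance at least $N^{-5}$. By a union bound, w.o.p. all these distances exceed $e^{-O(N)}$, and also $\|\Phi\|=O(1)$. We work on this event.

A square matrix whose columns are each at distance at least $\Delta$ from the span of the others has least singular value at least $\Delta/\sqrt N$. So all basic solutions have norm $e^{O(N)}$. The same is true of every weighted minimum-norm solution, since it is a convex combination of basic solutions [19].

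*A rational copy of the algorithm.* For fixed $s>0$, the function $y^s$ on $[0,1]$ has rational approximations of degree $d$ with uniform error $O(e^{-2\pi\sqrt{sd}})$ [20]. Take $s=q/2$ and $d=N^7$, rescale, and add a small constant. We obtain a rational function $\varrho$ of degree at most $2N^7$ with

$$0<\varrho(y)-|y|^q\le e^{-N^3}\qquad\text{for }|y|\le e^{N^2}.$$

Define $\tilde w^m$ by (2), starting from $\tilde w^0=w^0$ and using the weights $\varrho(\tilde w_j^m)$. The norm bound above shows that all these iterates are defined on our event. For fixed $\gamma^0$ they are rational functions of $\Phi$. By Cramer's rule, one step takes degree $D$ to at most $N(2MN^7D+2)\le N^{10}D$. So $\tilde w^m$ has degree at most $N^{10m+2}$.

*The selected bases.* Fix $i\in S$. For $m\le N$, let $B_m$ consist of the $N$ indices other than $i$ at which $|\tilde w^m|$ is largest, with ties broken by index. Let $f$ be one of the $2N$ distances

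$$\delta(B_m\setminus j,\phi_j),\qquad\delta(B_m\setminus j,t)\qquad(j\in B_m), \tag{15}$$

with $j$ specified by its position in $B_m$.

Along the ellipse $\Phi\cos\theta+\Phi'\sin\theta$, the set $B_m$ changes at most $O(M^2N^{10m+2})$ times. Between changes, $f^2$ is a ratio of Gram determinants of degree $O(N)$. Lemma 3 therefore applies with $D=N^{10m+6}$.

Almost everywhere $B_m$ is locally constant. Differentiating with respect to $\phi_j$ in the first case of (15), and $\phi_i$ in the second, gives $\|\nabla f\|\ge\min(1,|a_i|)\ge N^{-2}$. Hence $\mathrm P(f\le\epsilon)\le N^{10m+9}\epsilon$.

Put $\Delta_m=N^{-12m-12}$. Outside an event of probability $O(N^{-n})$, all the distances (15) exceed $\Delta_m$, for all $i\in S$ and $n\le m\le N$. For $m>N$, define $B_m$ from $w^m$ itself. The same bound then holds because $e^{-O(N)}\ge\Delta_m$.

*Induction on $m$.* Let $\lambda_m$ be the least eigenvalue of $\Phi\operatorname{diag}(|w^m|^q)\Phi^T$. For $m<n$, (11) and Lemma 5(a) give $\lambda_m\ge N^{-O(1)}$ w.o.p.

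As long as $\lambda_m\ge N^{-O(N)}$ and $\|\tilde w^m-w^m\|\le e^{-N^3/2}$, the formula $w=\Gamma\Phi^T(\Phi\Gamma\Phi^T)^{-1}t$ gives

$$\|\tilde w^{m+1}-w^{m+1}\|\le N^{O(N)}\big(\|\tilde w^m-w^m\|+e^{-N^3}\big).$$

So at any time $m\le N$ we have $\|\tilde w^m-w^m\|\le e^{-N^3/2}$, provided the eigenvalue bound held at all earlier times.

Suppose that $m\ge n$ and $|w_i^m|\le N^{-\nu m}$, and, if $m\le N$, that this approximation holds. Let $\hat w=\tilde w^m$ if $m\le N$, and $\hat w=w^m$ otherwise. Then $\Phi\hat w=t$ and $|\hat w_i|<\Delta_m/N$.

Let $j$ index the smallest entry of $|\hat w|$ on $B_m$. If $|\hat w_j|<\Delta_m/N$, then every entry outside $B_m\setminus j$ is that small. This would give $\delta(B_m\setminus j,t)\le\|\Phi\|\sqrt M\Delta_m/N<\Delta_m$, a contradiction.

Thus $|w^m|\ge\Delta_m/(2N)$ throughout $B_m$, while $\Phi_{B_m}$ has least singular value at least $\Delta_m/\sqrt N$. It follows that $\lambda_m\ge(\Delta_m/N)^4$, which maintains the eigenvalue bound for $m\le N$. Finally,

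$$|w_i^{m+1}|\le\frac{|w_i^m|^q\,\|\phi_i\|\,\|t\|}{\lambda_m}\le N^{-q\nu m+48m+53}\le N^{-\nu(m+1)},$$

because $(q-1)\nu=300$ and $\nu\le150m$. ■

**Proof of Theorem 1:** (i) By Lemmas 1, 4(a) and 5(b), there is a fixed $n$ such that $\|h^n\|\le N^{-4/(q-1)}$ with probability tending to one. The rest is the usual local argument (compare [10]).

Suppose $0<\|h^m\|\le\min_S|a_i|/2$. The optimality condition in (2) gives $\sum_iw_i^{m+1}h_i^{m+1}/|w_i^m|^q=0$, where the sum runs over nonzero weights. Hence

$$\frac{\|h^{m+1}_{S^c}\|^2}{\|h^m\|^q}\le\sum_{i\in S}\frac{|a_i|\,|h_i^{m+1}|}{|w_i^m|^q}\le4N^{5/2}\|h^{m+1}\| .$$

By regularity, $h^{m+1}$ carries a fixed fraction of its norm on $S^c$. So $\|h^{m+1}\|\le N^3\|h^m\|^q$, and iterating from time $n$ gives $h^m\to0$.

(ii) Take the type supplied by Lemma 1, and put $\delta=R-c_\infty(A)>0$. By (5), $X_n\le-\delta q^n$. Since $\tau_n\prec1$, Lemma 5(a) gives $\min_S|w_i^n|\prec N^{-\delta q^n}$.

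For every sufficiently large fixed $n$ we have $\delta q^n>\nu n$. By Lemma 6, some true coefficient then converges to zero, except on an event of probability $O(N^{-n})$ given $a$. Take $n>C$ and apply a union bound over the restarts. ■
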